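# Using a Maximum Principle to Count the Modes of Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of Silverman's theorem that, for a univariate density estimate with normal kernel, the number of maxima of the estimate or of any of its derivatives is a non-increasing, right continuous function of the window width. The main step is to apply the second derivative test at the maximum of a single product.

*Keywords*: DENSITY ESTIMATE; MODE; CRITICAL WINDOW WIDTH; HEAT EQUATION; MAXIMUM PRINCIPLE

## 1. INTRODUCTION

The test for multimodality of Silverman (1981) rests on the fact that widening a normal kernel cannot increase the number of modes. Silverman deduced this from a theorem of Schoenberg (1950) on sign changes under convolution. Similar results for the heat equation go back to Sturm (1836); see, for example, Matano (1982) and Evans and Williams (1999), and, for the statistical connection, Chaudhuri and Marron (2000). The existing proofs known to me use a rule of signs, an approximation to the kernel, diffusion processes, or the geometry of the zero set in the plane. The proof in this note replaces these by one maximization. The theorem is stated and proved in Section 2, and the proof is compared with its predecessors in Section 3. Section 4 applies the same argument, under stated regularity conditions, to smoothing which varies with position.

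## 2. THE NUMBER OF MAXIMA

Let $K$ be the standard normal density. For real observations $X_1,\dots,X_n$ and window width $h>0$, put

$$\hat f(t;h)=\frac1{nh}\sum_{i=1}^n K\Big(\frac{t-X_i}{h}\Big).$$

The maxima, or modes, being counted are always local maxima in $t$. The two results to be proved are those of Silverman (1981).

**Theorem.** *Fix $X_1,\dots,X_n$ and an integer $m\ge0$, and let $N(h)$ be the number of maxima of $\partial^m\hat f(t;h)/\partial t^m$. Then $N$ is finite, non-increasing and right continuous on $(0,\infty)$.*

Take $m=0$ and $k\ge1$, and let $h_{\rm crit}$ be the infimum of those $h$ for which $N(h)\le k$. Monotonicity gives $N(h)\le k$ for all $h>h_{\rm crit}$, and right continuity extends this to $h=h_{\rm crit}$ when $0<h_{\rm crit}<\infty$. Hence the theorem has the following consequence, which is what the test uses.

**Corollary.** *The window widths at which $\hat f$ has more than $k$ modes are exactly those with $0<h<h_{\rm crit}$.*

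The rest of this section proves the theorem. Write

$$u(t,h)=\frac{\partial^{m+1}\hat f}{\partial t^{m+1}}=\frac1{nh^{m+2}}\sum_{i=1}^nK^{(m+1)}\Big(\frac{t-X_i}{h}\Big).$$

Since $K^{(m+1)}$ is $K$ times a non-zero polynomial, $u$ is bounded and tends to zero as $|t|\to\infty$, both uniformly for $h$ in any compact subinterval of $(0,\infty)$. For fixed $h$ and large $|t|$, the $n$ terms are non-zero and of the same sign. The analytic function $u(\cdot,h)$ therefore has only finitely many zeros, and $N(h)$ is finite. With subscripts denoting partial derivatives, we also have the heat equation

$$u_h=h\,u_{tt}.\tag{1}$$

Indeed, if $z=(t-X_i)/h$, the operators $\partial/\partial h$ and $h\,\partial^2/\partial t^2$ both send $h^{-1}K(z)$ to $h^{-2}(z^2-1)K(z)$, and both commute with $\partial/\partial t$.

The maxima counted by $N(h)$ are the points at which $u(\cdot,h)$ passes from positive to negative. Thus, for $k\ge1$, we have $N(h)\ge k$ if and only if there are points $t_1<\dots<t_{2k}$ such that

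$$u(t_1,h)>0,\quad u(t_2,h)<0,\quad\dots,\quad u(t_{2k-1},h)>0,\quad u(t_{2k},h)<0.\tag{2}$$

(Given $k$ maxima, take a point just to either side of each. Conversely, (2) puts a maximum in each interval $(t_{2i-1},t_{2i})$.)

*Monotonicity.* Suppose that $0<h_1<h_2$ and $N(h_2)\ge k\ge1$. Writing $x^+=\max(x,0)$, consider the continuous function

$$W(t_1,\dots,t_{2k},h)=\frac1h\prod_{j=1}^{2k}\big\{(-1)^{j-1}u(t_j,h)\big\}^+\tag{3}$$

on the closed set $t_1\le\dots\le t_{2k}$, $h_1\le h\le h_2$. It is positive somewhere, since $N(h_2)\ge k$, and it tends to zero as $\max_j|t_j|\to\infty$. It therefore attains a positive greatest value, at a point $(t_1,\dots,t_{2k},h)$ say.

At this point (2) holds. Neighbouring $t_j$ give $u$ opposite signs, so they are distinct, and each $t_j$ can be moved a little in either direction while the other variables stay fixed. Hence each $t_j$ is a positive local maximum of $(-1)^{j-1}u(\cdot,h)$, and so $u_{tt}/u\le0$ at $(t_j,h)$. By (1),

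$$\frac{\partial\log W}{\partial h}=-\frac1h+h\sum_{j=1}^{2k}\frac{u_{tt}(t_j,h)}{u(t_j,h)}<0.\tag{4}$$

If $h$ exceeded $h_1$, a small reduction in $h$ would increase $W$. So $h=h_1$, and (2) shows that $N(h_1)\ge k$. Thus $N$ is non-increasing.

*Right continuity.* If the strict inequalities (2) hold at $h_0$, they hold, with the same $t_j$, for all $h$ near $h_0$. Hence $N(h)\ge N(h_0)$ near $h_0$, and monotonicity gives equality for $h$ slightly greater than $h_0$. This completes the proof. ∎

## 3. ASSESSING SIMPLICITY

The argument for right continuity is Silverman's. The difficulty of the theorem lies in monotonicity, which his paper obtains by citing Schoenberg's result. The argument from (3) to (4) should therefore be compared with complete proofs that normal smoothing creates no sign changes. I know of four kinds.

(a) *Rules of signs.* One writes the estimate at $h_2$ as a convolution of the estimate at $h_1$, and completes the square to turn the convolution into a Laplace transform. Its zeros are then bounded by Laguerre's extension of Descartes' rule, or by total positivity; see Pólya and Szegő (1976, Part V), Karlin (1968) and, for a recent version, Nguyen *et al.* (2026, Appendix G). The rule must itself be proved, by an induction using Rolle's theorem, together with differentiation under the integral or a reduction to finite sums. This is the shortest earlier route that I know.

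(b) *Approximation.* One proves the property for exponential or two-point kernels, obtains the normal kernel as a limit of their repeated convolutions, and checks that the property survives the limit; compare Hirschman and Widder (1955).

(c) *The geometry of the zero set.* One may follow the zeros as $h$ varies, which requires an analysis of multiple zeros (Sturm, 1836; Angenent, 1988). Alternatively, the maximum principle shows that each connected region of constant sign in the strip $h_1\le h\le h_2$ reaches the line $h=h_1$. A separation argument in the plane then shows that the regions arrive in the right order; see Matano (1982), and Sattinger (1969) for related results. This second approach is the closest to the present one.

(d) *Diffusion processes.* Evans and Williams (1999) give a probabilistic proof, in much greater generality, based on the continuity of sample paths.

The proof in Section 2 uses no integral, no induction on the number of sign changes, no approximation of the kernel and no plane topology. Multiple zeros need no separate treatment, because (4) is evaluated only where $u\ne0$. The ordering of the points also needs no separate argument, because $W$ vanishes whenever two neighbours meet. Once the count has been expressed by (2), all that is needed is the existence of a maximum and the derivative tests of one-variable calculus.

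Several ingredients are borrowed. The factor $1/h$ in (3) is a form of the usual device for making an inequality strict in proofs of the maximum principle; see Protter and Weinberger (1967). Maximizing a function of the values of one solution at several points is an established technique, surveyed by Andrews (2015). The use of ordered configurations which are discarded when two points meet recalls Karlin and McGregor (1959). The contribution of this note is the choice of the product (3), which I have not seen used for this purpose.

## 4. AN APPLICATION

Because the proof makes no use of convolution, it also covers smoothing at a rate $a(t,h)$ that depends on position. The conclusion is of the classical type described in (c), and is included to illustrate the method.

Let $g$ and $a$ be smooth functions on $\mathbb R\times[\alpha,\beta]$ satisfying

$$g_h=(a\,g_t)_t,\qquad a\ge0,\qquad a_{tt}\le C$$

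for some constant $C$. The normal kernel estimate corresponds to $a=h$. Assume that $u=g_t$ has finitely many zeros for each $h$, and that it tends to zero as $|t|\to\infty$, uniformly in $h$. Then the number of modes of $g(\cdot,h)$ is non-increasing on $[\alpha,\beta]$ and right continuous on $[\alpha,\beta)$.

To see this, replace the factor $1/h$ in (3) by $e^{-\lambda h}$, where $\lambda>2kC$. At the point where $W$ is greatest, each $(t_j,h)$ satisfies $u_t=0$ and $u_{tt}/u\le0$. Since

$$u_h=a\,u_{tt}+2a_tu_t+a_{tt}u,$$

it follows that $u_h/u\le C$ at each of these points. In place of (4) we obtain $\partial\log W/\partial h\le-\lambda+2kC<0$, and the rest of the proof is unchanged.
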